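# A Load-Only Approximation Guarantee for the Lightweight Whittle Scheduler over Two or More Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the suboptimality of the lightweight Whittle index scheduler of Chang, Cao and Zheng. In their model, $N$ sensors share $M$ channels, sensor $i$ pays $\beta_i\alpha_i^{\Delta}$ at Age of Information (AoI) $\Delta$, and its packets arrive independently with probability $p_i$. Let $L=M^{-1}\sum_i(\ln\alpha_i)/p_i$ be the load. For $M\ge2$, we prove that the scheduler costs at most $e^{C(1+L)}$ times the optimum, where $C$ is a large absolute constant. The only condition is $\alpha_i(1-p_i)<1$ for every $i$, without which all policies have infinite cost. An example with reliable links and chosen initial ages shows that exponential dependence on $L$ is unavoidable for this scheduler. For $M=1$, the bound holds with $C$ depending on a stability margin, and no bound in terms of $L$ alone is possible.

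## I. Introduction

When many unstable plants are monitored through a few wireless channels, a scheduler must decide in every slot which sensors report. The estimation error of a plant grows exponentially with the AoI, so rare long outages can dominate the average error. Dynamic programming is impractical beyond a few sensors, and Whittle's index policy [2] is the usual substitute. How much can this substitution cost?

For linear AoI costs on one channel, Kadota *et al.* [3] bounded the approximation ratio by comparing Lyapunov drifts with those of a stationary randomized policy. Tripathi and Modiano [4] derived the index for general AoI functions. They observed that every stationary randomized policy can have infinite cost when the function is exponential, and asked whether the index policy is within a constant factor of optimal. Other guarantees concern large systems. They assume an attractor or recurrence property [5], [6], treat two user classes with linear costs [7], or use different policies on finite state spaces [8].

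In remote estimation, index policies were developed by Wang *et al.* [9] and Wu *et al.* [10]. The latter also gave a sufficient condition for stabilizability by grouping sensors. Liu *et al.* [11] found the exact condition when losses depend on the channel rather than the sensor. Zhang *et al.* [12] recently stated a per-sensor stability criterion for another scheduler with random data arrivals. These stability results do not bound an approximation ratio.

The closest work is that of Chang, Cao and Zheng [1], who replace the estimation error by $\beta_i\alpha_i^\Delta$ and obtain a scalar index. Their performance theorem [1, Theorem 4] requires

$$\sum_{i=1}^N\frac1{p_i}\Big(1-\frac1{\alpha_i}\Big)<M,\tag{1}$$

because it too compares with a randomized policy. Its bound contains a term exponential in $1/(1-\alpha_i(1-p_i))$. They leave a sharper stability condition for their scheduler to future work.

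In this paper, we remove (1) and compare the scheduler with the optimal policy. The contributions are as follows.

1. For $M\ge2$ and $\alpha_i(1-p_i)<1$, the ratio is at most $e^{C(1+L)}$ with $C$ absolute (Theorem 1). It has no further dependence on $N$, $M$, the weights, the growth rates or the distance to instability.
2. The theorem covers a wider class of AoI functions. For $M\ge2$, it gives the same ratio for the true estimation error of plants with normal system matrices, scheduled by their exact index. For other plants it gives a plant-dependent ratio that is uniform over the stability region (Corollary 1). It also settles the stability question of [1] (Corollary 2).
3. For every $M$, the ratio can be exponential in $L$ from suitable initial ages (Theorem 2). For $M=1$, it is unbounded already with two sensors and $L<3$ (Theorem 3).

Thus no constant answers the question of [4] for all AoI functions, but one does for our class when $M\ge2$ and the load is bounded.

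Two earlier ideas inform the proof. The logarithms of the indexes behave like the heights in bamboo garden trimming, where Bilò *et al.* [13] and Kuszmaul [14] bounded the rule that always cuts the tallest bamboo. Lemma 5 is a counterpart for several servers and bursty work. We describe the work by the burst-and-rate envelopes of network calculus [15], [16].

Section II sets up the problem and Section III describes the index. Section IV proves the guarantee, Section V gives the examples, and Section VI concludes.

*Notation:* $\rho(\cdot)$ is the spectral radius and $\|\cdot\|$ the spectral norm. We write $q_i=1-p_i$ and $a_i=\ln\alpha_i$, with $\ln(1/0)=\infty$. Geometric variables take values in $\{1,2,\dots\}$. The sensor subscript is dropped when one sensor is fixed.

## II. Problem Formulation

### A. System Model

As in [1], plant $i\in\{1,\dots,N\}$ and its sensor obey

$$\mathbf x_i(t+1)=A_i\mathbf x_i(t)+\mathbf w_i(t),\qquad \mathbf y_i(t)=\mathbf C_i\mathbf x_i(t)+\mathbf v_i(t).$$

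The noises are independent and Gaussian, $\mathbf w_i$ has covariance $Q_i\succ0$, and $\rho(A_i)>1$. Each sensor runs a steady-state Kalman filter with posterior covariance $\bar P_i\succ0$.

In slot $t\ge0$, the scheduler uses the past transmission outcomes to choose $u_i(t)\in\{0,1\}$ with $\sum_iu_i(t)\le M$, where $1\le M\le N$. An attempt by sensor $i$ succeeds with probability $p_i$, independently of the past and of other attempts. The age $\Delta_i(t+1)$ is $1$ after a success in slot $t$, and $\Delta_i(t)+1$ otherwise. The initial ages are arbitrary positive integers. At age $\Delta$, the remote error covariance is

$$P_i(\Delta)=A_i^\Delta\bar P_i(A_i^T)^\Delta+\sum_{k=0}^{\Delta-1}A_i^kQ_i(A_i^T)^k .$$

### B. Problem Formulation

Given AoI functions $f_i:\{0,1,\dots\}\to[0,\infty)$, a policy has cost

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E f_i(\Delta_i(t)).$$

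Let $J_{opt}$ be the infimum over all causal, possibly randomized, policies. The mean-square error (MSE) is the cost for $f_i=\operatorname{Tr}P_i$.

Put $g_i(k)=f_i(k+1)-f_i(k)$. We assume that, for some $\alpha_i\ge1$ and $b\ge1$,

$$g_i(k)\ge0,\qquad g_i(k+1)\le\alpha_i\,\frac{k+b}{k+1}\,g_i(k)\qquad(k\ge0).\tag{2}$$

Our main case is the function of [1],

$$f_i(\Delta)=\beta_i\alpha_i^\Delta,\qquad \beta_i>0,\quad\alpha_i>1,\tag{3}$$

which satisfies the second relation in (2) with equality and $b=1$. We also assume

$$\alpha_iq_i<1\quad\text{for all }i.\tag{4}$$

Under any policy, $\mathbb P(\Delta_i(t)>k)\ge q_i^k$ for $t\ge k$. Hence (4) is necessary for (3) to have finite cost.

The *load* is

$$L=\frac1M\sum_{i=1}^N\frac{a_i}{p_i}.$$

Since $a_i\le(1+a_i)(1-1/\alpha_i)$, condition (1) implies $L<1+\max_i a_i$. Condition (4) alone implies

$$L\le\frac1M\sum_{i=1}^N(1+a_i).\tag{5}$$

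## III. Lightweight Scheduling Policy

Let $\hat f_i(\Delta)=\mathbb E f_i(\Delta+G_i)$, where $G_i$ is geometric with parameter $p_i$. This is finite by (4), because (2) bounds $g_i(k)$ by a polynomial times $\alpha_i^k$. The Whittle index [4, Theorem 8] is

$$W_i(\Delta)=p_i\Big[\Delta\hat f_i(\Delta)-\sum_{k=1}^\Delta f_i(k)\Big],\qquad\Delta\ge0.\tag{6}$$

The policy schedules $M$ sensors with the largest values of $W_i(\Delta_i(t))$, breaking ties arbitrarily. We denote its cost by $J_W$ and the smallest scheduled index by $\lambda(t)$.

For (3), we have $\hat f_i(\Delta)=\beta_i\mu_i\alpha_i^\Delta$ with $\mu_i=p_i\alpha_i/(1-\alpha_iq_i)$. Then (6) is exactly the index of [1, Theorem 2], and we call the policy the *lightweight scheduler*.

**Lemma 1.** *For each sensor and every $\Delta\ge0$,*

$$W(\Delta+1)-W(\Delta)=(1+p\Delta)\big(\hat f(\Delta+1)-\hat f(\Delta)\big)\ge0,\tag{7}$$

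$$W(\Delta+1)\le\alpha\big[W(\Delta)+bp\big(\hat f(\Delta)-f(0)\big)\big].\tag{8}$$

*For (3), equality holds in (8) with $b=1$. In particular, $W(\Delta+1)\ge\alpha W(\Delta)$ in that case.*

*Proof.* Equation (7) follows from (6) and $\hat f(\Delta)=pf(\Delta+1)+q\hat f(\Delta+1)$. Summation by parts gives

$$\begin{aligned}\hat f(\Delta)&=f(0)+\sum_{k<\Delta}g(k)+\sum_{j\ge0}q^jg(\Delta+j),\\ W(\Delta)&=p\Big[\sum_{k<\Delta}kg(k)+\Delta\sum_{j\ge0}q^jg(\Delta+j)\Big].\end{aligned}\tag{9}$$

By (2), we have $(k+1)g(k+1)\le\alpha(k+b)g(k)$ and $(\Delta+1)g(\Delta+j+1)\le\alpha(\Delta+b)g(\Delta+j)$. Inserting these in the formula for $W(\Delta+1)$ proves (8) and its equality case. ∎

## IV. Performance Analysis

We begin with a form of Whittle's relaxation bound. Call nonnegative numbers $(c_i,x_i)_{i\le N}$ *feasible* if $\sum_ix_i\le M$ and

$$\hat f_i(\Delta)\le c_i+x_iW_i(\Delta)\qquad\text{for all }i\text{ and }\Delta\ge0.\tag{10}$$

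Let $\underline J$ be the infimum of $\sum_ic_i$ over feasible families.

**Lemma 2 (Lower bound).** *The value $\underline J$ is finite, and $\underline J\le J_{opt}$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Upper bound).** *Assume (2) and (4), and let $M\ge2$. For all initial ages and all tie-breaking rules,*

$$\underline J\le J_{opt}\le J_W\le e^{C(1+L)}\,\underline J,\tag{11}$$

*where $C$ depends only on $b$. In particular, $C$ is an absolute constant for the lightweight scheduler.*

*If $M=1$ and $\alpha_iq_i^{1-\delta}\le1$ for all $i$ and some $\delta\in(0,1/2]$, then (11) holds with $C$ depending only on $b$ and $\delta$.*

The proof reduces to a bound on $\mathbb E\lambda(t)$, for which we need three lemmas. The first converts the indexes into levels that rise at bounded speeds.

**Lemma 3.** *Fix a feasible family with all $c_i>0$ and a number $\eta\in(0,1)$. Put*

$$K=\frac1M\sum_ic_i,\qquad w=\frac K\eta\,e^{(L+2b)/\eta},$$

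*and define the level of sensor $i$ at age $\Delta$ as $\ln\max\{W_i(\Delta)/w,1\}$. There are numbers $\xi_i>0$ with $\sum_i\xi_i\le3b\eta M$ such that*

1. *the level is zero whenever $\Delta\le1/(p_i\xi_i)$;*
2. *the level rises by at most $v_i=a_i+p_i\xi_i$ in one slot.*

*Proof.* See Appendix B. ∎

Call an attempt *high* if the sensor makes it at a positive level. Scheduling couples the sensors, but their high attempts can be bounded by independent variables.

**Lemma 4.** *Fix a time $t$ and $\delta\in(0,1/2]$, and put $\kappa=1+2\ln(4/\delta)$. The process can be realized together with independent variables $B_1,\dots,B_N\ge0$ with the following properties. For every $n\ge1$, sensor $i$ makes at most $B_i+\kappa\xi_in$ high attempts in slots $t-n+1,\dots,t$. Moreover,*

$$\mathbb E e^{\theta B_i}\le e^{\kappa\theta/p_i}\qquad\text{for finite }\theta\text{ with }0\le\theta\le(1-\delta/2)\ln(1/q_i).\tag{12}$$

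*Proof.* See Appendix C. ∎

The third lemma is deterministic and is the main step. Its variable $s$ counts slots backwards from the present. Its constants do not depend on how widely the speeds differ.

**Lemma 5.** *Consider finitely many sequences $\ell_i(s)\ge0$, $s=0,1,\dots$, that vanish for large $s$, and index sets $\mathcal D(s)$. Suppose that, for an integer $m\ge1$ and numbers $v_i>0$ and $B_i,r_i\ge0$,*

1. *$\ell_i(s)\le\ell_i(s+1)+v_i$;*
2. *if $\ell_i(s)>0$ and $i\notin\mathcal D(s)$, then at least $m$ members $j$ of $\mathcal D(s)$ have $\ell_j(s)\ge\ell_i(s)$;*
3. *$|\{s<n:i\in\mathcal D(s)\}|\le B_i+r_in$ for all $n\ge0$.*

*Let $r=\sum_ir_i$, and let $\ell_{(k)}$ be the $k$th largest of the $\ell_i(0)$, padding with zeros if needed.*

*(a) If $r<1$ and $1\le k\le m$, then $\displaystyle \ell_{(k)}\le\frac1{k(1-r)}\sum_iv_iB_i$.*

*(b) If $r\le m/12$ and all $r_i\le1/6$, then $\displaystyle \ell_{(m)}\le\frac{36}m\sum_iv_iB_i$.*

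*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* If $M\ge2$, set $\delta=1/2$. With $k=\min\{M,2\}$, both cases of the theorem give

$$a_i/k\le(1-\delta)\ln(1/q_i).\tag{13}$$

Fix a feasible family with all $c_i>0$. Apply Lemma 3 with $\eta=\delta/(3600\,b(\kappa+1))$, where $\kappa$ is as in Lemma 4. Put $r_i=(\kappa+1)\xi_i$. Then

$$\sum_ir_i\le\frac{\delta M}{1200},\qquad\sum_i\frac{v_i}{p_i}\le M(L+1).\tag{14}$$

**Part 1: reduction to $\lambda(t)$.** Let $V_i(\Delta)=\sum_{j\ge0}q_i^jf_i(\Delta+j)$. It satisfies $V_i(\Delta)=f_i(\Delta)+q_iV_i(\Delta+1)$ and $p_iV_i(\Delta+1)=\hat f_i(\Delta)$. Its expected change in one slot is therefore

- $\hat f_i(0)-f_i(\Delta)$ if sensor $i$ is scheduled;
- $\hat f_i(\Delta)-f_i(\Delta)$ otherwise.

An unscheduled sensor has $W_i(\Delta)\le\lambda(t)$, and $W_i(0)=0$. By (10), the expected change is at most $c_i+x_i\lambda(t)-f_i(\Delta)$ in both cases. Summing over sensors and time, and using $V_i\ge0$, we get

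$$J_W\le MK+M\limsup_{t\to\infty}\mathbb E\lambda(t).\tag{15}$$

**Part 2: the past of a fixed time $t$.** For $0\le s\le t$, let $\ell_i(s)$ be the level of sensor $i$ at time $t-s$. Let $\mathcal D(s)$ be the set of sensors making a high attempt in that slot. For $s>t$, put

$$\ell_i(s)=\max\{\ell_i(t)-v_i(s-t),0\},\qquad\mathcal D(s)=\{i:\ell_i(s)>0\}.$$

Hypothesis 1 of Lemma 5 follows from Lemma 3. Hypothesis 2 holds with $m=M$ by the scheduling rule.

The number of $s>t$ with $i\in\mathcal D(s)$ is determined by the initial level and does not depend on $t$. For large $t$ it is at most $\xi_it$, and such $s$ are counted in hypothesis 3 only when $n>t$. Lemma 4 therefore gives hypothesis 3 for all large $t$.

**Part 3: the bound on $\lambda(t)$.** We claim that, for large $t$,

$$\lambda(t)\le w\exp\Big(\sum_i\theta_iB_i\Big),\tag{16}$$

with nonnegative constants $\theta_i$ such that

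$$\theta_i\le400v_i/M,\qquad\theta_i<(1-\delta/2)\ln(1/q_i).\tag{17}$$

Suppose first that $M\le300$. By (14), $\xi_i\le r\le\delta/4$. Since $\ln\max\{\lambda(t)/w,1\}\le\ell_{(k)}$, Lemma 5(a) gives (16) with $\theta_i=v_i/(k(1-r))\le8v_i/7$. By (13) and $p_i\le\ln(1/q_i)$,

$$\theta_i\le\frac{1-3\delta/4}{1-\delta/4}\,\ln(1/q_i).$$

The fraction is less than $1-\delta/2$, so (17) holds.

Suppose next that $M>300$. Discard the sensors with $r_i>1/6$. By (14), there are at most $M/400$ of them. In every slot at least $m=\lceil M/2\rceil$ scheduled sensors are retained. The retained sensors thus satisfy the hypotheses of Lemma 5(b) with this $m$, and $\ln\max\{\lambda(t)/w,1\}\le\ell_{(m)}$. This gives (16) with $\theta_i=72v_i/M$ for retained sensors and $\theta_i=0$ for the others. A retained sensor has $v_i\le a_i+p_i\le2\ln(1/q_i)$, so (17) holds again.

Independence of the $B_i$, together with (12), (14) and (17), now yields

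$$\limsup_{t\to\infty}\mathbb E\lambda(t)\le w\,e^{400\kappa(L+1)}.$$

Substituting in (15),

$$J_W\le\Big(1+\eta^{-1}e^{(L+2b)/\eta+400\kappa(L+1)}\Big)\sum_ic_i .$$

Increasing the $c_i$ preserves feasibility, so requiring $c_i>0$ does not change the infimum $\underline J$. Taking that infimum and applying Lemma 2 proves (11). ∎

The second channel enters through (13). With $k=2$, the exponent stays a fixed factor below the point at which geometric moments diverge, however close a link is to instability.

*Remark 1.* For (3), a large load is expensive under every policy. Take the average costs $c_i$ and attempt rates $x_i$ of a policy with finite cost, as in Appendix A. Some sensor has $x_i\le a_i/(p_iL)$. Apply (10) at $\Delta=\lfloor L/(2a_i)\rfloor$ and use $W_i(\Delta)\le p_i\Delta\hat f_i(\Delta)$. This gives $c_i\ge\hat f_i(\Delta)/2\ge\beta_ie^{L/2}/2$.

We next apply the theorem to the estimation error itself.

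**Corollary 1 (Estimation error).** *Let $M\ge2$.*

*(a) Suppose that $\|A_i\|^2q_i<1$ for all $i$, and compute $L$ from $\alpha_i=\|A_i\|^2$. The Whittle policy for $f_i=\operatorname{Tr}P_i$ has MSE at most $e^{C(1+L)}$ times the optimal MSE, with $C$ absolute. For normal $A_i$, the hypothesis is $\rho^2(A_i)q_i<1$.*

*(b) For general $A_i$, let $1+d_i/2$ be the size of the largest Jordan block whose eigenvalue has modulus $\rho(A_i)$. Use the Whittle policy for $f_i(\Delta)=\sum_{k=1}^\Delta k^{d_i}\rho^{2k}(A_i)$. Its MSE is within a factor of optimal that depends only on the plants and their filters, uniformly over all $(p_i)$ with $\rho^2(A_i)q_i<1$.*

*Proof.* (a) The matrix $D_i=A_i\bar P_iA_i^T+Q_i-\bar P_i$ is a prior covariance minus the posterior covariance, so $D_i\succeq0$. Hence $g_i(k)=\operatorname{Tr}(A_i^kD_i(A_i^T)^k)$ satisfies $0\le g_i(k+1)\le\|A_i\|^2g_i(k)$. Theorem 1 applies with $b=1$.

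(b) We have $(1+x)^{d}\le1+(2^{d}-1)x$ for $x\in[0,1]$ and integers $d\ge0$. Thus (2) holds with $\alpha_i=\rho^2(A_i)$ and $b=\max_i2^{d_i}$. By the Jordan form, $\rho(A_i)>1$ and $\bar P_i\succ0$, both $f_i(\Delta)$ and $\operatorname{Tr}P_i(\Delta)$ lie between positive multiples of $\Delta^{d_i}\alpha_i^\Delta$ for $\Delta\ge1$. These multiples do not involve $p_i$. Combine Theorem 1 with (5). ∎

The same argument shows that the necessary stability condition of [1] is sufficient for their scheduler.

**Corollary 2 (Stability condition).** *For any $M\ge1$, the lightweight scheduler with $\alpha_i=\rho^2(A_i)$ has finite MSE if and only if $\rho^2(A_i)q_i<1$ for all $i$.*

*Proof.* Necessity, which is [1, Theorem 5], follows from the observation after (4) and $\operatorname{Tr}P_i(\Delta)\ge\lambda_{\min}(\bar P_i)\alpha_i^\Delta$.

Conversely, (4) implies the hypothesis of Theorem 1, with some $\delta>0$ if $M=1$. The second inequality in (17) is strict. Hence (12) and (16) give $\sup_t\mathbb E\lambda(t)^\sigma<\infty$ for some $\sigma>1$, which we choose so that also $\alpha_i^\sigma q_i<1$ for all $i$.

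By Lemma 1, an unscheduled sensor satisfies $W_i(1)\alpha_i^{\Delta_i(t)-1}\le\lambda(t)$, and $W_i(1)>0$. Therefore

$$\mathbb E\alpha_i^{\sigma\Delta_i(t+1)}\le\alpha_i^\sigma q_i\,\mathbb E\alpha_i^{\sigma\Delta_i(t)}+\alpha_i^\sigma+\Big(\frac{\alpha_i^2}{W_i(1)}\Big)^\sigma\mathbb E\lambda(t)^\sigma .$$

These moments are thus bounded in $t$. Gelfand's formula gives $\operatorname{Tr}P_i(\Delta)=O(\alpha_i^{\sigma\Delta})$, which completes the proof. ∎

## V. Worst-Case Study

This section tests Theorem 1 on two explicit families with costs (3). The first shows that, for $M\ge2$, the worst-case ratio at load at most $L$ is $e^{\Theta(L)}$ as $L\to\infty$. Here the initial ages are part of the instance.

**Theorem 2 (Dependence on the load).** *For all $M,n\ge1$, there is a system with $N=3nM$, $p_i=1$, $\alpha_i\in\{2,8\}$, load $L=7n\ln2$ and suitable initial ages such that*

$$\frac{J_W}{J_{opt}}\ge\frac{2^n}{25n^2}\ge\frac{e^{L/7}}{2L^2}.$$

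*Proof.* First let $M=1$. Take $n$ slow sensors with $\alpha=2$ and $\beta=1$, and $2n$ fast sensors with $\alpha=8$, numbered $0,\dots,2n-1$. Since $p=1$, every sensor has $W(\Delta)\ge f(\Delta+1)-f(\Delta)\ge f(\Delta)$ for $\Delta\ge1$. By Lemma 1, one more slot of age multiplies a slow index by at most $6$ and a fast index by at least $8$.

Consider a schedule of period $5n$, defined at all integer times. Slot $j<2n$ of each period serves fast sensor $j$. The other $3n$ slots serve the slow sensors cyclically, oldest first. Use the ages of this schedule at time $0$ as initial ages.

Let $U(t)$ be the largest slow index along this schedule. Then $U(t+1)\le6U(t)$. The largest slow age over a period is $3n$, so $U(t)\le6n8^n$ by (6).

Choose the weight of fast sensor $j$ so that its index at age $5n$ is $\frac76U(j)$. At time $j-s$, with $1\le s<5n$, its index is at most

$$\tfrac76\,8^{-s}U(j)\le\tfrac76\big(\tfrac68\big)^sU(j-s)<U(j-s).$$

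A fast index therefore exceeds $U$ in its assigned slots and is below $U$ in all others. The lightweight scheduler follows the periodic schedule, and so $J_W\ge8^n/(5n)$.

Now give alternate slots to the two groups and serve each group cyclically. Eventually slow ages are at most $2n$ and fast ages are at most $4n$. At these ages a fast sensor has $f\le W\le8^{-n}\cdot7n8^n=7n$. Hence $J_{opt}\le n4^n+14n^2\le5n4^n$, which gives the ratio.

For general $M$, take $M$ copies of every sensor, with equal initial ages. The copies are scheduled together. Both cost bounds are multiplied by $M$, and $L$ is unchanged. ∎

The second family shows that the margin $\delta$ cannot be dropped when $M=1$.

**Theorem 3 (One channel).** *Let $M=1$, $N=2$ and $n\ge1$. Put $\mu=2^n+1$ and*

$$\alpha_1=\alpha_2=2,\qquad q_1=q_2=\frac{1-2^{-n}}2,\qquad\beta_1=1,\qquad\beta_2=(2\mu)^{-2n-4}.$$

*Then (4) holds and $L<3$. For all initial ages,*

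$$\frac{J_W}{J_{opt}}\ge\frac{2^n}{104(n+2)^4}.$$

*Proof.* See Appendix E. ∎

## VI. Conclusion

On two or more channels, the approximation ratio of the lightweight scheduler is bounded by a function of the load alone, throughout the stability region. Over all systems and initial ages, the best such function grows exponentially. On one channel, a stability margin is also needed.

The constant $C$ has not been optimized. The proof gives a value of order $10^5$ for $M\ge2$ and $b=1$. Theorem 1 therefore determines which parameters the ratio depends on, but it is not a numerical substitute for the bound of [1] on small systems satisfying (1). A practical constant remains open, as does a load-only MSE guarantee for nonnormal plants on their whole stability region.

## Appendix

### A. Proof of Lemma 2

By (7), the sequence $\hat f(\Delta)-xW(\Delta)$ is nonincreasing once $x(1+p\Delta)\ge1$. It is thus bounded above for every $x>0$. Taking $x_i=M/N$ shows that $\underline J<\infty$.

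Now take a policy with finite cost $J$. By a diagonal argument, choose horizons along which the time averages of $\mathbb Ef_i(\Delta_i(t))$, $\mathbb Eu_i(t)$ and $\mathbb P(\Delta_i(t)>k)$ converge for all $i$ and $k$. Call the limits $c_i$, $x_i$ and $\pi_i(k)$. Then $\sum_ic_i\le J$ and $\sum_ix_i\le M$.

At a time $t\ge k$, an age of at most $k$ requires a success in one of the preceding $k$ slots. Hence $\pi(k)\ge1-kpx$. In every slot the age increases with conditional probability at least $q$, so $\pi(k+1)\ge q\pi(k)$. By Fatou's lemma and (9), for every $\Delta\ge0$,

$$\begin{aligned}c&\ge f(0)+\sum_{k\ge0}g(k)\pi(k)\\&\ge f(0)+\sum_{k<\Delta}(1-kpx)g(k)+(1-\Delta px)\sum_{j\ge0}q^jg(\Delta+j)\\&=\hat f(\Delta)-xW(\Delta).\end{aligned}$$

The family $(c_i,x_i)$ is therefore feasible, and $\underline J\le J$. ∎

### B. Proof of Lemma 3

Define

$$y_i=x_i+\frac{c_i}K,\qquad z_i=\eta\,\frac{a_i/p_i+by_i}{L+2b},\qquad\xi_i=b(\eta y_i+z_i).$$

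These numbers are positive, with $\sum_iy_i\le2M$ and $\sum_iz_i\le\eta M$. Hence $\sum_i\xi_i\le3b\eta M$.

Fix a sensor. By (10), $\hat f(\Delta)\le y\max\{W(\Delta),K\}$. Inequality (8) then gives

$$\max\{W(\Delta+1),K\}\le\alpha(1+bpy)\max\{W(\Delta),K\}.$$

Since $W(0)=0$, it follows that

$$\max\{W(\Delta),K\}\le Ke^{(a+bpy)\Delta}\le\eta w\qquad\text{for }\Delta\le\Delta_0:=\lfloor1/(pz)\rfloor .$$

As $\xi\ge z$, this proves the first assertion. It also gives $\hat f(\Delta)\le\eta yw$ for $\Delta\le\Delta_0$.

For $\Delta\ge\Delta_0$, we have $1+p\Delta\ge p(\Delta_0+1)>1/z$. By (7), each further increment of $\hat f$ is at most $z$ times the corresponding increment of $W$. Thus, for all $\Delta\ge0$,

$$b\hat f(\Delta)\le b\big(\eta yw+zW(\Delta)\big)\le\xi\max\{W(\Delta),w\}.$$

Applying (8) again,

$$\max\{W(\Delta+1),w\}\le\alpha(1+p\xi)\max\{W(\Delta),w\}.$$

Taking logarithms bounds the rise by $a+p\xi$. A success cannot raise the level, because $W$ is nondecreasing. ∎

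### C. Proof of Lemma 4

For sensor $i$, split the slots up to $t$ into blocks of length $h_i=\lceil1/(p_i\xi_i)\rceil$, numbered $j=1,2,\dots$ backwards from $t$. Negative slots contain no attempts.

Attach an infinite sequence of Bernoulli($p_i$) coins to each pair $(i,j)$, with all coins independent. The successive high attempts of sensor $i$ in block $j$ read the successive coins of that sequence. All other attempts use separate coins. Each attempt reads an unused coin selected on the basis of the past, so the process has the correct law.

Let $G_{i,j}$ be the position of the first success in sequence $(i,j)$. These are independent geometric variables. After a success, the age is at most $h_i-1<1/(p_i\xi_i)$ for the rest of the block, so the level stays zero. Block $j$ therefore contains at most $G_{i,j}$ high attempts. Put

$$B_i=\sup_{j\ge1}\Big[G_{i,1}+\dots+G_{i,j}-\frac{(j-1)\kappa}{p_i}\Big].$$

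The $B_i$ are independent and nonnegative. The last $n$ slots meet $\lceil n/h_i\rceil$ blocks, so they contain at most $B_i+\kappa n/(p_ih_i)\le B_i+\kappa\xi_in$ high attempts.

For (12), first let $p/2\le\theta\le(1-\delta/2)\ln(1/q)$. This range is nonempty because $p\le\ln(1/q)$. Here $qe^\theta\le q^{\delta/2}\le1-\delta p/2$, so

$$\mathbb Ee^{\theta G}=\frac{pe^\theta}{1-qe^\theta}\le\frac{2e^\theta}\delta=\frac12e^{\theta+(\kappa-1)/2}\le\frac12e^{\kappa\theta/p}.$$

Bounding the supremum by a sum,

$$\mathbb Ee^{\theta B}\le\sum_{j\ge1}2^{-j}e^{j\kappa\theta/p}e^{-(j-1)\kappa\theta/p}=e^{\kappa\theta/p}.$$

Jensen's inequality extends this from $\theta=p/2$ to $0\le\theta<p/2$. ∎

### D. Proof of Lemma 5

**Part (a).** Let $S(s)$ be the sum of the $k$ largest values $\ell_i(s)$. By hypothesis 2 and $k\le m$, there is a set $\mathcal T(s)\subseteq\mathcal D(s)$ of size at most $k$ with $S(s)=\sum_{i\in\mathcal T(s)}\ell_i(s)$.

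Let $\zeta$ be the greatest convex minorant of $S$ on $\{0,1,\dots\}$. It is nonnegative, vanishes eventually, and has $\zeta(0)=S(0)$. Hence $\omega(s)=\zeta(s)-\zeta(s+1)$ is nonnegative and nonincreasing, and $\sum_s\omega(s)=S(0)$.

Given $s$, let $s'>s$ be the next point where $\zeta=S$. The minorant is affine on $[s,s']$. Using hypothesis 1,

$$(s'-s)\omega(s)\le S(s)-S(s')\le\sum_{i\in\mathcal T(s)}\big(\ell_i(s)-\ell_i(s')\big)\le(s'-s)\sum_{i\in\mathcal T(s)}v_i .$$

Thus $\omega(s)\le\sum_{i\in\mathcal D(s)}v_i$. With $\phi_i(s)=\min\{v_i,\omega(s)\}$, this implies

$$\omega(s)\le\sum_{i\in\mathcal D(s)}\phi_i(s).\tag{18}$$

Each $\phi_i$ is nonincreasing and eventually zero. Summation by parts and hypothesis 3 give

$$\sum_{s:\,i\in\mathcal D(s)}\phi_i(s)\le\sum_{n\ge1}\big(\phi_i(n-1)-\phi_i(n)\big)(B_i+r_in)\le v_iB_i+r_iS(0).$$

Summing (18) over $s$ yields $S(0)\le\sum_iv_iB_i+rS(0)$. Since $k\ell_{(k)}\le S(0)$, part (a) follows.

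**Part (b).** Round each $v_i$ up to an integer power of $2$. This preserves the hypotheses and at most doubles $\sum_iv_iB_i$. Put $k=\lceil m/2\rceil$ and

$$H_i=\max_{s\ge0}\big[\ell_i(s)-2v_is\big]\ge\ell_i(0),\qquad\bar B(v)=\frac2m\sum_{j:\,v_j\ge v}B_j .$$

Among the numbers $H_j$ with $v_j<v$, padded with zeros, let $R(v)$ be the $k$th largest and $\Sigma(v)$ the sum of the $k$ largest. We first show that

$$H_i\le R(v_i)+3v_i\big(B_i+\bar B(v_i)\big).\tag{19}$$

Call $s$ *blocked* for $i$ if $i\in\mathcal D(s)$, or if more than $m/2$ members of $\mathcal D(s)$ have speed at least $v_i$. By hypothesis 3, the number of blocked $s<n$ is at most

$$B_i+\bar B(v_i)+\Big(r_i+\frac{2r}m\Big)n\le B_i+\bar B(v_i)+\frac n3 .$$

Given $s$, let $s+d$ be the first unblocked point at or after $s$. Taking $n=s+d$ in this count gives

$$2d\le3\big(B_i+\bar B(v_i)\big)+s.\tag{20}$$

Suppose that $\ell_i(s+d)>0$. By hypothesis 2, at least $k$ sensors $j$ with $v_j\le v_i/2$ have $\ell_j(s+d)\ge\ell_i(s+d)$. One of them has $H_j\le R(v_i)$. Hence

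$$\ell_i(s+d)\le R(v_i)+v_i(s+d).$$

This also holds if $\ell_i(s+d)=0$. By hypothesis 1 and (20),

$$\ell_i(s)\le R(v_i)+v_i(s+2d)\le R(v_i)+3v_i\big(B_i+\bar B(v_i)\big)+2v_is,$$

which proves (19).

Now let $v$ be a power of $2$. Suppose that $j$ of the $k$ terms of $\Sigma(2v)$ belong to sensors of speed $v$. The other terms sum to at most $\Sigma(v)-jR(v)$. Applying (19) to those $j$ terms,

$$\Sigma(2v)\le\Sigma(v)+3v\sum_{i:\,v_i=v}B_i+3kv\bar B(v).$$

We have $\Sigma(v)=0$ for small $v$ and $\Sigma(v)\ge k\ell_{(k)}$ for large $v$. Also, $\sum_vv\bar B(v)\le\frac4m\sum_iv_iB_i$, where $v$ runs over powers of $2$. Summing the last display therefore gives

$$\ell_{(m)}\le\ell_{(k)}\le\Big(\frac3k+\frac{12}m\Big)\sum_iv_iB_i\le\frac{18}m\sum_iv_iB_i .$$

Undoing the rounding proves (b). ∎

### E. Proof of Theorem 3

Both links have $p>1/2$, so $L<4\ln2<3$. Their geometric delivery time satisfies $\mathbb E2^G=2p/(1-2q)=\mu$.

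**Part 1: $J_{opt}\le13\mu$.** A *round* consists of one attempt by sensor 2, followed by attempts of sensor 1 until it succeeds. A *cycle* ends with the first round in which sensor 2 succeeds. If a cycle reaches round $n+1$, that round is modified so that sensor 2 transmits until it succeeds. Consider the policy that repeats such cycles.

The first cycle has finite expected cost, so consider a later one. In a round of length $T$, sensor 1 pays at most $2\cdot2^T$. An ordinary round has $\mathbb E2^T=2\mu$, and a cycle contains at most two of them on average. The modified round has $\mathbb E2^T=\mu^2$ and is reached with probability at most $2^{-n}$. The expected cost of sensor 1 per cycle is thus at most $8\mu+2^{1-n}\mu^2\le12\mu$.

The cycle lengths $T_j$ are independent, with $\mathbb E2^{T_j}\le(2\mu)^{n+2}$. In cycle $j$, sensor 2 pays at most $\beta_22^{T_{j-1}+T_j}$, whose mean is at most $1$. Every cycle lasts at least one slot, so the average cost is at most $12\mu+1\le13\mu$.

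**Part 2: a lower bound on $J_W$.** By (6), $W_2=\beta_2W_1$, $W_1(1)=\mu$ and $W_1(\Delta)\le\mu\Delta2^\Delta$. Let $h$ be the least positive integer with $\beta_2h2^h\ge1$. Since $2\mu\le2^{n+2}$, we have $h\le2(n+2)^2$.

Sensor 2 is never scheduled at an age below $h$. Call $t$ *marked* if $\Delta_2(t)\ge h$. Any $h$ consecutive times then include a marked one. At a marked time both sensors have cost at least $1/h$.

Let $\tau_t$ be the number of slots, starting with slot $t$, needed for both sensors to succeed. If $t$ is marked and $s<\tau_t$, the total cost at time $t+s$ is at least $2^s/h$. For fixed $t'$, a geometric sum therefore gives

$$\sum_{\text{marked }t\le t'}\frac{2^{t'-t}}h\,\mathbf 1\{\tau_t>t'-t\}\le2\sum_{i=1}^2f_i(\Delta_i(t')).\tag{21}$$

There is only one channel. Given the past at time $t$, the variable $\tau_t$ thus stochastically dominates a sum $G_1+G_2$ of two independent geometric delivery times.

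In (21), keep only the terms with $t'-t\le S$, take expectations and average over $t'$. Then let $S\to\infty$. Marked times have density at least $1/h$, so

$$2J_W\ge\frac1{h^2}\sum_{s\ge0}2^s\,\mathbb P(G_1+G_2>s)=\frac{\mu^2-1}{h^2}.$$

Together with Part 1, this gives

$$\frac{J_W}{J_{opt}}\ge\frac{\mu-1}{26h^2}\ge\frac{2^n}{104(n+2)^4}.\qquad∎$$
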